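# Uniform Replay in Preference-based Reinforcement Learning: Exact Regret Limits under Known Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The HIP-RL algorithm of Zhang & Ramponi (2023) compares each new trajectory with one drawn uniformly from all earlier ones, and is stated to have $\tilde O(\sqrt K)$ regret in $K$ episodes. We determine what this feedback rule allows when the dynamics are known, the reward lies in a kernel ball, and comparisons are return differences with Gaussian noise. For a finite policy class, we give an algorithm whose regret is bounded uniformly in $K$. When the optimal policy in that class is unique, we also prove a lower bound on the total regret of every consistent learner and show that it is exact. For deterministic dynamics, the bound is the integer version of the Graves–Lai program, with no factor $\log K$. Two one-step examples complete the picture. With two policies, HIP-RL itself has worst-case regret $\Theta(K/\log K)$. On a continuous family of squared exponential rewards, the minimax regret is $\Theta(\sqrt{K/\log K})$, a rate that requires knowing $K$.

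## 1. Introduction

In Preference-based Reinforcement Learning (PbRL), an agent learns from comparisons between trajectories and never observes a reward (Wirth et al., 2017; Christiano et al., 2017). Every such method must decide what to compare a new trajectory with. Theoretical work often runs two policies per round and charges for both. HIP-RL (Zhang & Ramponi, 2023) runs one policy and draws the reference from the trajectories it has stored. We read this draw as uniform and call the rule *uniform replay*. Its authors state a regret bound of order $\sqrt K$, up to logarithms, and suggest that past trajectories could be used more efficiently.

The rule has a property that their analysis does not use. A trajectory stored in episode $j$ is the reference in episode $k$ with probability $1/k$. It is therefore judged about $\log(K/j)$ more times at no further cost. Classical lower bounds require order $\log K$ observations of each bad decision (Lai & Robbins, 1985), and uniform replay supplies observations at exactly this order. The question becomes how many bad trajectories must be stored, and we answer it exactly.

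**Contributions** We assume known, possibly stochastic dynamics, kernel rewards and Gaussian comparison noise.

1. For a finite policy class with a unique optimum, we identify the smallest total regret compatible with consistency (Theorem 4.3). For deterministic dynamics it is the value of an integer program (Corollary 4.4).
2. In the same setting, one algorithm has regret $O(\sum_{\Delta_\pi>0}1/\Delta_\pi)$ for all $K$, where the $\Delta_\pi$ are the gaps (Theorem 4.1). On deterministic instances with unstructured rewards and unit noise, this is optimal up to a universal constant. On those instances a sliding-window buffer forces logarithmic regret (Proposition 4.5).
3. We find the regret exponent of HIP-RL on a two-policy problem. Its worst-case regret there is $\Theta(K/\log K)$, so the stated guarantee fails (Theorem 5.1).
4. For a one-step problem with a continuum of actions, we show that the minimax regret is $\Theta(\sqrt{K/\log K})$ and that no horizon-independent learner achieves $o(\sqrt K)$ (Theorem 5.2).

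To our knowledge, bounded regret was not previously known for this feedback rule.

### 1.1. Related Work

**Preference-based RL** Pacchiano et al. (2021), Chen et al. (2022) and Pavlovic et al. (2026) prove sublinear regret for linear, general and kernel models. They allow unknown dynamics and run two policies per round. In dueling bandits, where both arms are charged, the optimal regret on a fixed instance is logarithmic (Komiyama et al., 2015). The Doubler algorithm of Ailon et al. (2014) draws one arm uniformly from the plays of its previous epoch, and its regret bounds grow with $K$.

**Free Observations** The closest protocol is that of Sankagiri et al. (2025). Their learner *chooses* a free reference from its history and obtains $\tilde O(\sqrt K)$ regret in linear contextual problems. Bounded regret is known when the learner chooses a free observation in every round (Rouyer & Seldin, 2020). Degenne et al. (2018) obtain it when free observations arrive at any fixed rate $\epsilon>0$, with regret of order $\sum_i\log(1/\epsilon)/\Delta_i$ up to further logarithms. Here the learner does not choose the reference, and the rate at which it sees a discarded policy tends to zero.

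**Techniques** Our lower bound is a pathwise form of the change of measure of Lai & Robbins (1985) and Graves & Lai (1997). The matching construction uses the commit, test and recover pattern of Lattimore & Szepesvári (2017). Charging regret to underestimates of the best policy follows Audibert & Bubeck (2009). Our use of the van Trees inequality follows Keskin & Zeevi (2014).

## 2. Preliminaries

We consider an MDP with states in $\mathcal S\subseteq\mathbb R^p$, actions in $\mathcal A\subseteq\mathbb R^q$, horizon $H$, a fixed initial state, and dynamics $\mathbf s_{h+1}=f(\mathbf s_h,\mathbf a_h)+\boldsymbol\omega_h$. A policy $\pi\in\Pi$ induces a law $P_\pi$ on trajectories.

**Assumption 2.1.** The learner knows $f$ and the law of the process noise.

**Assumption 2.2.** The reward $r$ belongs to a known subset $\mathcal R$ of the unit ball of a reproducing kernel Hilbert space. The kernel $\kappa$ is continuous and $\kappa(z,z)\le1$.

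We divide returns by $H$ and write
$$\phi(\tau)=\frac1H\sum_{h=0}^{H-1}\kappa((\mathbf s_h,\mathbf a_h),\cdot),\qquad R(\tau)=\langle r,\phi(\tau)\rangle\in[-1,1].$$
Let $\phi_\pi=\mathbb E_{\tau\sim P_\pi}\phi(\tau)$. The value of $\pi$ is $V(\pi)=\langle r,\phi_\pi\rangle$. Its gap is $\Delta_\pi=V(\pi^*)-V(\pi)$, where $\pi^*$ is optimal.

**Trajectory Preference** In episode $k=0,1,\dots$ the learner selects $\pi_k$ and observes $\tau_k\sim P_{\pi_k}$.

**Assumption 2.3** (Uniform Replay)**.** For $k\ge1$, the learner then observes an index $J_k$, uniform on $\{0,\dots,k-1\}$, and
$$y_k=R(\tau_k)-R(\tau_{J_k})+\sigma\xi_k .$$
Here $\xi_k$ is standard normal and $\sigma\in(0,1]$ is known. The variables $J_k,\xi_k$ are independent of each other and of everything earlier.

Zhang & Ramponi write the comparison without a noise term and describe the estimation error through a calibration assumption. We add the observation noise of Gaussian Process (GP) regression. Assumptions 2.1–2.3 hold unless stated otherwise.

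**Objective** As in HIP-RL, only the executed policy is charged:
$$\mathrm{Reg}_r(K)=\mathbb E\sum_{k=0}^{K-1}\Delta_{\pi_k},\qquad K\le\infty .$$
For $b\in[0,1)$, a learner is *$b$-consistent* if $\mathrm{Reg}_r(K)\le K^{b+o(1)}$ for each $r\in\mathcal R$. The usual notion of consistency is $b=0$. A $\tilde O(\sqrt K)$ guarantee implies $\frac12$-consistency.

### 2.1. HIP-RL

HIP-RL fits a reward $\hat r$ to the comparisons and maximizes the estimated return. It is optimistic about the dynamics, through hallucinated inputs (Curi et al., 2020), and greedy in $\hat r$. When $H=1$ the dynamics play no role, so it plays a maximizer of $\hat r$. We take $\hat r$ to be the posterior mean of a centered GP with kernel $\kappa$.

## 3. Replay-UCB: Optimism from Replayed Comparisons

The algorithm plays policies in blocks and keeps estimating each block's return after the block has ended.

**Return Estimation** Comparisons have no absolute scale, so we measure returns against the buffer mean $\bar R_k=\frac1k\sum_{j<k}R(\tau_j)$. Let $B=\{s,\dots,t-1\}$ be a block of $n=t-s$ episodes with mean return $\bar R_B$. For $j\ge s$, define
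$$u_j=\begin{cases}1&j<t\\ n/j&j\ge t,\end{cases}\qquad w_k=\sum_{j=s}^{k-1}u_j,\qquad c_j=u_j-\mathbf 1\{j\ge t,\ J_j\in B\}-\frac{w_{j+1}}{j+1}.$$
For $k\ge t$, we estimate $\bar R_B-\bar R_k$ by
$$\hat g_B(k)=\frac1{w_k}\sum_{j=s}^{k-1}c_jy_j .$$
The last term of $c_j$ compensates for the movement of the buffer mean.

**Exploration Strategy** Replay averages out the comparison noise, but it does not redraw the trajectories. For a block of policy $\pi$, we therefore compute
$$e_B=\Big\|\frac1n\sum_{j\in B}\phi(\tau_j)-\phi_\pi\Big\|,$$
which bounds $|\bar R_B-V(\pi)|$. This is the algorithm's only use of Assumption 2.1, and $e_B=0$ for deterministic dynamics.

A block of *level* $\ell$ has accuracy $\varepsilon_\ell=2^{-\ell}$, length $n_\ell=L4^\ell$ and index
$$U_B(k)=\hat g_B(k)+e_B+2\varepsilon_\ell .$$
The bonus does not grow with $k$. To set $L$ we use the universal constant $v=5\,\mathbb E[(2+|\xi|)^2e^{4+2|\xi|}]$, with $\xi$ standard normal. We have not optimized it.

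> **Algorithm 1** Replay-UCB
>
> **Input:** a buffer of $T\ge1$ trajectories (by default $T=1$, from any policy)
> Set $L=\lceil4v(4+\log T)\rceil$
> Play one level-0 block of every policy
> **repeat**
>   At the current episode $k$, select the policy whose latest block $B$ maximizes $U_B(k)$
>   Play a block of that policy at the next level

## 4. Theoretical Guarantees

In this section $\Pi$ is finite. We first show that the regret need not grow with $K$.

**Theorem 4.1.** *There is a universal constant $C$ such that Algorithm 1 with $T=1$ satisfies $\mathrm{Reg}_r(\infty)<\infty$ and $\mathrm{Reg}_r(K)\le C\sqrt{|\Pi|K}$ for all $r\in\mathcal R$ and all $K$. If the optimal policy is unique, then*
$$\mathrm{Reg}_r(\infty)\le C\sum_{\pi\ne\pi^*}\frac1{\Delta_\pi}.$$

*Proof sketch.* We have $w_k\ge n(1+\log(k/t))$. Hence an error of size $x$ survives until episode $k$ with probability at most $e^{-\lambda}(t/k)^\lambda$, where $\lambda$ is of order $nx^2$. This is summable in $k$ once $\lambda>1$, so a wrongly discarded policy returns after a finite expected time. Appendix A gives the full proof. □

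**Certificate Complexity** Fix $r$ with a unique optimal policy $\pi^*$. For $r'\in\mathcal R$, let $D(\tau)=\langle r-r',\phi(\tau)\rangle$ and $D_*=\langle r-r',\phi_{\pi^*}\rangle$. Let $\mathrm{Alt}(r)$ consist of those $r'$ for which $\pi^*$ is suboptimal and $D=D_*$ holds $P_{\pi^*}$-almost surely. Playing only $\pi^*$ cannot distinguish these rewards from $r$.

**Definition 4.2.** A finite list $A$ of trajectories is a *$b$-certificate* if
$$I(A,r'):=\sum_{\tau\in A}\frac{(D(\tau)-D_*)^2}{2\sigma^2}\ \ge\ 1-b\qquad\text{for all }r'\in\mathrm{Alt}(r).$$
A *collection rule* knows $r$ and rolls out suboptimal policies, chosen adaptively and possibly at random. It must stop almost surely with trajectories that form a $b$-certificate. Let $c_b(r)$ be the infimum, over such rules, of the expected sum of the gaps of the policies played.

**Theorem 4.3.** *For every $b\in[0,1)$ and every $r\in\mathcal R$ with a unique optimal policy,*
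$$\inf_{b\text{-consistent learners}}\mathrm{Reg}_r(\infty)=c_b(r)<\infty .$$

*Proof sketch.* A learner with finite regret eventually plays only $\pi^*$. If $A$ lists its suboptimal trajectories, the log-likelihood ratio against $r'$ then grows like $I(A,r')\log K$. Its regret under $r'$ is at least about $K^{1-I(A,r')}$, so $A$ must be a certificate. Conversely, a learner can collect a certificate, play $\pi^*$, and switch to Algorithm 1 if the comparisons contradict $r$. Appendix B gives the full proof. □

The learners approaching the infimum depend on $r$, but each is $b$-consistent on all of $\mathcal R$.

**Deterministic Dynamics** Now each policy has a single trajectory $\tau_\pi$. Call $r$ *unstructured* if, for every $\pi\ne\pi^*$ and all small $\eta>0$, some reward in $\mathcal R$ raises $V(\pi)$ by $\Delta_\pi+\eta$ and changes no other value. This holds if $\mathcal R$ is the unit ball, the $\phi_\pi$ are linearly independent, and $\|r\|$ is small enough.

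**Corollary 4.4.** *In the setting of Theorem 4.3, with deterministic dynamics,*
$$c_b(r)=\min\Big\{\sum_{\pi\ne\pi^*}n_\pi\Delta_\pi:\ n_\pi\in\mathbb Z_{\ge0},\ \ \sum_{\pi\ne\pi^*}n_\pi\frac{(D(\tau_\pi)-D_*)^2}{2\sigma^2}\ge1-b\ \ \forall r'\in\mathrm{Alt}(r)\Big\}.$$
*If $r$ is also unstructured, then*
$$c_b(r)=\sum_{\pi\ne\pi^*}\Delta_\pi\Big\lceil\frac{2(1-b)\sigma^2}{\Delta_\pi^2}\Big\rceil .$$

For $b=0$, allowing real $n_\pi$ gives the Graves–Lai program for comparisons with $\pi^*$, whose value ordinarily multiplies $\log K$. Under uniform replay the logarithm disappears and the variables become integers. For $\sigma=1$ and $b\le\frac12$, the second formula is at least $\sum_{\pi\ne\pi^*}1/\Delta_\pi$. Thus Algorithm 1 is within a universal factor of optimal on every such instance.

**Other Buffers** The result depends on keeping old trajectories in circulation.

**Proposition 4.5.** *Suppose that $J_k$ is instead drawn independently with prescribed probabilities $p_{k,j}$, and let $W_K=\max_j\sum_{j<k<K}p_{k,j}$. For deterministic dynamics and an unstructured $r$ with a unique optimum, every $b$-consistent learner satisfies*
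$$\mathrm{Reg}_r(K)\ge(1-b-o(1))\frac{\log K}{1+W_K}\sum_{\pi\ne\pi^*}\frac{2\sigma^2}{\Delta_\pi}.$$

Sampling uniformly from the last $w$ trajectories gives $W_K\le1+\log w$. Weights $p_{k,j}\propto(j+1)^a$ with $a>0$ give $W_K\le(1+a)^2/a$. In both cases the regret is $\Omega(\log K)$, however large $w$ or small $a$ is.

## 5. Examples

Both examples have $H=1$. Their proofs are in Appendix C.

**The Regret of HIP-RL** Take two policies with distinct features and gap $\Delta$, and let $\mathcal R$ be the unit ball. We initialize the buffer by alternating the policies for $2m$ episodes, $m\ge1$, and then run HIP-RL.

**Theorem 5.1.** *Fix $m$ and $\sigma$, and let $\alpha=m\big(1-e^{-\Delta^2/(2\sigma^2)}\big)$. On this problem:*

1. *For fixed $\Delta>0$, HIP-RL has regret $K^{\max(1-\alpha,0)+o(1)}$. Its regret is bounded if $\alpha>1$.*
2. *Its worst-case regret is $\sup_r\mathrm{Reg}_r(K)=\Theta(K/\log K)$.*

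Replay makes the greedy rule no-regret here, but not at the rate stated in Theorem 4.3 of Zhang & Ramponi (2023). Their argument bounds the sum of posterior variances at the pairs $(\tau^*,\tau_k)$, with $\tau^*\sim P_{\pi^*}$, by an information gain. The algorithm need not query those pairs.

Removing the comparison noise does not repair the claim. Take the actions $\{-1,0,1\}$, the kernel $\kappa(a,a')=e^{-(a-a')^2/2}$ and $r=\kappa(\frac14,\cdot)$. Suppose the initial action is $-1$ and the first tie is broken in favor of $1$. From then on $\hat r$ is a positive multiple of $\kappa(1,\cdot)-\kappa(-1,\cdot)$, which is positive at $1$ and zero at $0$. The optimal action $0$ is never played, so the regret is linear.

**Continuous Actions** Let the policies be the actions $a\in[-1,1]$, and let $\mathcal R$ consist of
$$r_\mu(a)=e^{-(a-\mu)^2/2},\qquad|\mu|\le\tfrac12 .$$
These rewards have norm one for the squared exponential kernel.

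**Theorem 5.2.** *For fixed $\sigma$, the minimax regret on this problem is $\Theta(\sqrt{K/\log K})$ when the learner may depend on $K$. Every learner that does not depend on $K$ satisfies*
$$\limsup_{K\to\infty}\ \sup_\mu\ \mathrm{Reg}_{r_\mu}(K)/\sqrt K>0 .$$

## 6. Conclusion and Future Work

We determined the smallest total regret that uniform replay allows for finite policy classes with a unique optimum, known dynamics and Gaussian comparisons. It is the cost of collecting a finite certificate. HIP-RL can fall far short of this limit, and bounded regret can become impossible with a recency bias or a continuum of actions.

Several questions remain. Replay gives no new samples of a transition, so unknown stochastic dynamics need a separate treatment. It would also be useful to replace the sum over policies in Theorem 4.1 by a kernel complexity, and to obtain constants small enough for practice.

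## References

Ailon, N., Karnin, Z., and Joachims, T. Reducing dueling bandits to cardinal bandits. *ICML*, 2014.

Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

Chen, X., Zhong, H., Yang, Z., Wang, Z., and Wang, L. Human-in-the-loop: Provably efficient preference-based reinforcement learning with general function approximation. *ICML*, 2022.

Christiano, P. F., et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.

Curi, S., Berkenkamp, F., and Krause, A. Efficient model-based reinforcement learning through optimistic policy search and planning. *NeurIPS*, 2020.

Degenne, R., Garcelon, E., and Perchet, V. Bandits with side observations: Bounded vs. logarithmic regret. *UAI*, 2018.

Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

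Graves, T. L. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.

Keskin, N. B. and Zeevi, A. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 2014.

Komiyama, J., Honda, J., Kashima, H., and Nakagawa, H. Regret lower bound and optimal algorithm in dueling bandit problem. *COLT*, 2015.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

Lattimore, T. and Szepesvári, C. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

Pacchiano, A., Saha, A., and Lee, J. Dueling RL: Reinforcement learning with trajectory preferences. arXiv:2111.04850, 2021.

Pavlovic, N., Vakili, S., and Zhao, Q. Learning kernel-based MDPs from episodic preferential feedback. arXiv:2605.23650, 2026.

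Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

Rouyer, C. and Seldin, Y. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. *COLT*, 2020.

Sankagiri, S., Etesami, J., Fatemi, P., and Grossglauser, M. Recycling history: Efficient recommendations from contextual dueling bandits. arXiv:2508.18841, 2025.

Wirth, C., Akrour, R., Neumann, G., and Fürnkranz, J. A survey of preference-based reinforcement learning methods. *JMLR*, 2017.

Zhang, C. B. C. and Ramponi, G. HIP-RL: Hallucinated inputs for preference-based reinforcement learning in continuous domains. *ICML Workshop on The Many Facets of Preference Learning*, 2023.

## A. Proof of Theorem 4.1

We analyze Algorithm 1 started at episode $T$, conditionally on an arbitrary earlier history. Let $\mathcal F_k$ be the history before episode $k$, and let $\mathcal G_k$ also include $\tau_k$. In this appendix $C$ denotes universal constants.

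For a block $B=\{s,\dots,t-1\}$, define the error
$$Z_B(k)=\hat g_B(k)-(\bar R_B-\bar R_k).$$
Note that $s$ is a stopping time and that $t$ is $\mathcal F_s$-measurable.

**Lemma A.1.** *For $0<x\le1$, $k\ge t$ and either sign,*
$$\mathbb P\big(\exists k'\ge k:\ \pm Z_B(k')\ge x\mid\mathcal F_s\big)\le e^{-w_kx^2/(4v)} .$$

*Proof.* Since $J_j$ is uniform,
$$\mathbb E[y_j\mid\mathcal G_j]=R(\tau_j)-\bar R_j=(j+1)(\bar R_{j+1}-\bar R_j).$$
For $j\ge t$ we also have
$$\mathbb E[(u_j-\mathbf 1\{J_j\in B\})y_j\mid\mathcal G_j]=u_j(\bar R_B-\bar R_j).$$
Set $x_j=R(\tau_j)$ for $j\in B$ and $x_j=\bar R_B$ for $j\ge t$. In both cases,
$$\mathbb E[c_jy_j\mid\mathcal G_j]=u_jx_j-(w_{j+1}\bar R_{j+1}-w_j\bar R_j).$$
These terms sum to $w_k(\bar R_B-\bar R_k)$ over $s\le j<k$. Hence $w_kZ_B(k)$ is the sum of the martingale differences $X_j=c_jy_j-\mathbb E[c_jy_j\mid\mathcal G_j]$.

We have $|c_j|\le2$ and
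$$\mathbb E[c_j^2\mid\mathcal G_j]\le a_j:=2u_j+2\Big(\frac{w_{j+1}}{j+1}\Big)^2 .$$
Hardy's inequality says that the running averages of a sequence have at most four times its sum of squares. Applied to $(u_j)$, extended by zeros, it gives
$$\sum_{j=s}^{k-1}a_j\le2w_k+8\sum_{j=s}^{k-1}u_j^2\le10w_k .$$

For any integrable $Y$ and $|\lambda|\le1$,
$$\log\mathbb Ee^{\lambda(Y-\mathbb EY)}\le\mathbb E[e^{\lambda Y}-1-\lambda Y]\le\tfrac{\lambda^2}2\mathbb E[Y^2e^{|Y|}].$$
Now $|y_j|\le2+|\xi_j|$, and $\xi_j$ is independent of $(\mathcal G_j,c_j)$. It follows that $\log\mathbb E[e^{\lambda X_j}\mid\mathcal G_j]\le\lambda^2va_j/10$.

Consequently $\exp(\lambda w_kZ_B(k)-v\lambda^2w_k)$ is dominated by a nonnegative supermartingale that starts at one. Ville's inequality with $\lambda=\pm x/(2v)$ proves the claim, since $w_k$ is increasing. □

**Lemma A.2.** *For $0<x\le1$, let $G_B(x)$ be the supremum of the $k\ge t$ with $Z_B(k)\le-x$, or zero if there are none. If $\lambda=nx^2/(4v)\ge2$, then $\mathbb E[G_B(x)\mid\mathcal F_s]\le2te^{-\lambda}$.*

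*Proof.* Since $w_k\ge n(1+\log(k/t))$ for $k\ge t$, Lemma A.1 gives
$$\mathbb P(G_B(x)\ge k\mid\mathcal F_s)\le e^{-\lambda}\min\{1,(t/k)^\lambda\}.$$
The sum over $k\ge1$ is at most $e^{-\lambda}(t+t/(\lambda-1))$. □

A level-$\ell$ block of $\pi$ satisfies
$$2\varepsilon_\ell+Z_B(k)\ \le\ U_B(k)+\bar R_k-V(\pi)\ \le\ 2\varepsilon_\ell+2e_B+Z_B(k).\tag{1}$$
Call it *$x$-inflated* if the middle expression is at least $x$ for some $k\ge t$. Define
$$Q_\pi(x)=n_0+\sum_{\ell\ge0}n_{\ell+1}\mathbf 1\{\text{the level-}\ell\text{ block of }\pi\text{ is played and is }x\text{-inflated}\}.$$

**Lemma A.3.** *For $0<x\le3$, we have $\mathbb EQ_\pi(x)\le CL/x^2$.*

*Proof.* The term $n_0$ and the levels with $\varepsilon_\ell>x/4$ contribute at most $CL/x^2$. At any other level, (1) shows that inflation requires $e_B\ge x/8$ or $Z_B(k)\ge x/4$ for some $k$.

The mean of $n$ independent centered Hilbert-space vectors of norm at most $2$ has norm at least $z$ with probability at most $2e^{-nz^2/8}$ (Pinelis, 1994). Together with Lemma A.1 and $v\ge8$, this bounds the probability of inflation by $3e^{-n_\ell x^2/(64v)}$. Since $n_\ell$ grows geometrically,
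$$\sum_\ell n_{\ell+1}e^{-n_\ell x^2/(64v)}\le C/x^2 .\qquad\square$$

**Lemma A.4.** *For $\gamma\in(0,2]$, let $\Sigma_\gamma=\sum_{\pi\in\Pi}1/\max(\Delta_\pi,\gamma)$. The expected regret over all episodes $k\ge T$ from policies with gap at least $\gamma$ is at most $C(1+\log T)\Sigma_\gamma$.*

*Proof.* Fix an optimal $\pi^*$. Let $t_\ell$, $Z_\ell$ and $G_\ell$ denote the quantities $t$, $Z_B$ and $G_B$ for its level-$\ell$ block. *Stage $\ell$* consists of the selections made while this is its latest block. Put $\lambda_0=L/(4v)\ge4+\log T$.

A block selected at episode $k$ is four times as long as its predecessor, the previous block of the same policy. It therefore ends by episode $5k$. This gives:

$(*)$ The blocks selected in stage $\ell$ at times with $Z_\ell(k)\le-x$ have total length at most $5G_\ell(x)$.

*Step 1: lengths of the stages.* Suppose $\pi\ne\pi^*$ is selected in a stage $j<\ell$ while $Z_j(k)>-\varepsilon_j$. By (1), the predecessor of the new block is $(\Delta_\pi+\varepsilon_\ell)$-inflated. Hence
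$$t_\ell\le T+\tfrac43n_\ell+\sum_{\pi\ne\pi^*}Q_\pi(\Delta_\pi+\varepsilon_\ell)+5\sum_{j<\ell}G_j(\varepsilon_j).$$
The right side bounds the total length of all blocks begun before stage $\ell$. By induction, using Lemmas A.2 and A.3, every stage therefore ends almost surely and every $t_\ell$ has finite mean. Since $10e^{-\lambda_0}\le\frac12$,
$$\mathbb Et_\ell\le T+CL\sum_{\pi\in\Pi}(\Delta_\pi+\varepsilon_\ell)^{-2}+\frac12\sum_{j<\ell}\mathbb Et_j.\tag{2}$$

Let $\psi_\ell=\varepsilon_\ell\min\{1,(\varepsilon_\ell/\gamma)^2\}$, so that $\sum_{\ell>j}\psi_\ell\le\psi_j$. Write $d=\max(\Delta_\pi,\gamma)$. The term $\psi_\ell(\Delta_\pi+\varepsilon_\ell)^{-2}$ is at most $1/\varepsilon_\ell$ if $\varepsilon_\ell\ge d$, and at most $\varepsilon_\ell/d^2$ otherwise. Its sum over $\ell$ is thus at most $4/d$.

Multiply (2) by $\psi_\ell$, sum up to a finite level, and absorb the last term into the left side. Letting the level grow gives
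$$\sum_\ell\psi_\ell\,\mathbb Et_\ell\le4T+CL\Sigma_\gamma.\tag{3}$$

*Step 2: regret.* Consider the policies with $\Delta_\pi\ge\gamma$. Their initial blocks, together with their blocks that have a $\Delta_\pi/2$-inflated predecessor, cost at most
$$\sum_{\Delta_\pi\ge\gamma}\Delta_\pi\,\mathbb EQ_\pi(\Delta_\pi/2)\le CL\Sigma_\gamma .$$

Any other block of such a policy, selected at episode $k$ in stage $\ell$, has $Z_\ell(k)\le-2\varepsilon_\ell-\Delta_\pi/2$ by (1). Assign to it the smallest $z\in\{1,2,4,\dots\}$ with $\Delta_\pi\le4z\varepsilon_\ell$, and put $x=z\varepsilon_\ell$. Then $x\le\max(\varepsilon_\ell,\Delta_\pi/2)\le1$, so $Z_\ell(k)\le-x$. Also $z\ge\max\{1,\gamma/(4\varepsilon_\ell)\}$, so $x\le16z^3\psi_\ell$.

By $(*)$ and Lemma A.2, the blocks with a given pair $(\ell,z)$ have expected cost at most
$$40\,x\,e^{-\lambda_0z^2}\,\mathbb Et_\ell\le Cz^3e^{-z^2}e^{-\lambda_0}\psi_\ell\,\mathbb Et_\ell .$$
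Summing over $z$ and $\ell$ and using (3) gives $Ce^{-\lambda_0}(T+L\Sigma_\gamma)$. This is at most $CL\Sigma_\gamma$, because $Te^{-\lambda_0}\le1$ and $\Sigma_\gamma\ge\frac12$. □

*Proof of Theorem 4.1.* Episode $0$ costs at most $2$. If all gaps vanish, there is nothing to prove. Otherwise, apply Lemma A.4 with $\gamma$ equal to the smallest positive gap. This gives finite regret, and for a unique optimum $\Sigma_\gamma\le2\sum_{\pi\ne\pi^*}1/\Delta_\pi$.

For any $\gamma\in(0,2]$, the regret is at most $2+\gamma K+C|\Pi|/\gamma$. Take $\gamma=\sqrt{|\Pi|/K}$ if $K\ge|\Pi|$, and use the trivial bound $2K$ otherwise. □

## B. Proof of Theorem 4.3 and Its Consequences

Only the comparisons have conditional laws that depend on the reward. Put
$$d_k=\frac{D(\tau_k)-D(\tau_{J_k})}\sigma,\qquad\zeta_k=\frac{y_k-R(\tau_k)+R(\tau_{J_k})}\sigma,$$
where $R$ is the return under $r$. Thus $\zeta_k=\xi_k$ under $r$, and $\zeta_k=\xi_k-d_k$ under $r'$. The log-likelihood ratio of the first $K$ episodes is
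$$\Lambda_K=\log\frac{d\mathbb P_r}{d\mathbb P_{r'}}=\sum_{k=1}^{K-1}\Big(\frac{d_k^2}2+d_k\zeta_k\Big).\tag{4}$$

**Lemma B.1.** *Every $b$-consistent learner has $\mathrm{Reg}_r(\infty)\ge c_b(r)$.*

*Proof.* We may assume that the regret is finite. The list $A$ of trajectories produced by suboptimal policies is then finite $\mathbb P_r$-almost surely. We claim that it is almost surely a certificate.

Suppose not. The Hilbert space is separable and $I(A,\cdot)$ is continuous, so the certificate condition can be checked on a countable subset of $\mathrm{Alt}(r)$. Hence there are a fixed $r'\in\mathrm{Alt}(r)$, an integer $t$ and a number $I_0<1-b$ such that
$$E=\{\pi_k=\pi^*\text{ for all }k\ge t,\ \ I(A,r')<I_0\}$$
has positive probability.

For each fixed $j$, Kolmogorov's strong law applies with normalization $\log K$, because $\sum_{k\ge2}1/(k\log^2k)<\infty$. Almost surely,
$$\frac1{\log K}\sum_{j<k<K}\mathbf 1\{J_k=j\}\to1,\qquad\frac1{\log K}\sum_{j<k<K}\xi_k\mathbf 1\{J_k=j\}\to0 .$$
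On $E$, for $k\ge t$, we have $d_k=(D_*-D(\tau_{J_k}))/\sigma$. This vanishes unless $J_k$ is one of the finitely many suboptimal episodes. By (4), $\Lambda_K/\log K\to I(A,r')$ almost surely on $E$.

Define
$$E_K=\{\pi_k=\pi^*\text{ for }t\le k<K,\ \ \Lambda_K\le I_0\log K\}.$$
Fatou's lemma gives $\liminf_K\mathbb P_r(E_K)\ge\mathbb P_r(E)>0$, and a change of measure gives $\mathbb P_{r'}(E_K)\ge K^{-I_0}\mathbb P_r(E_K)$. Since $\pi^*$ is suboptimal for $r'$, we obtain $\mathrm{Reg}_{r'}(K)=\Omega(K^{1-I_0})$. This contradicts $b$-consistency and proves the claim.

Now simulate the learner under $r$, generating its comparisons and its $\pi^*$-episodes internally. Stop as soon as its suboptimal trajectories form a certificate. This is a collection rule of cost at most $\mathrm{Reg}_r(\infty)$. □

**Lemma B.2.** *If $c_b(r)<\infty$, then for every $\epsilon>0$ some $b$-consistent learner has $\mathrm{Reg}_r(\infty)\le c_b(r)+2\epsilon$.*

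*Proof.* Take a collection rule of cost at most $c_b(r)+\epsilon$. Its length $N$ has finite mean, since each rollout costs at least the smallest positive gap. Fix integers $n\ge1$ and $i_0$ with $2^{i_0}>n$.

*The learner.* Follow the rule. If it has not stopped after $n$ episodes, raise an alarm. Otherwise play $\pi^*$ from episode $N$ onward. Just before each episode $2^i$ with $i\ge i_0$, form the following sums over $n\le k<2^i$:
$$h_i=\sum_k\frac1k,\qquad M_{j,i}=\sum_k\mathbf 1\{J_k=j\},\qquad Y_{j,i}=\sum_k\zeta_k\mathbf 1\{J_k=j\}.$$
Raise an alarm unless
$$|M_{j,i}-h_i|\le i^{3/4}\quad\text{and}\quad|Y_{j,i}|\le i^{3/4}\quad\text{for all }j<N,\tag{5}$$
$$\sum_{n\le k<2^i}(\zeta_k^2-1)\le2^{3i/4}.\tag{6}$$
At the first alarm, at time $T$, switch permanently to Algorithm 1. By Lemma A.4, the subsequent expected regret under any reward $r'$ is at most $C_{r'}(1+\log T)$.

*Regret under $r$.* For $j<n$ and $|\lambda|\le1$, independence shows that $M_{j,i}-h_i$ and $Y_{j,i}$ both have moment generating function at most $e^{\lambda^2h_i}\le e^{\lambda^2i}$. Apply Chernoff's bound with $\lambda=\pm i^{-1/4}/2$ to (5), and Chebyshev's inequality to (6). This gives
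$$\mathbb P_r(T=2^i)\le4ne^{-\sqrt i/4}+2^{1-i/2}.$$
The regret beyond the cost of the collection rule is therefore at most
$$C_r\Big[(1+\log n)\frac{\mathbb EN}n+\sum_{i\ge i_0}(1+i)\big(4ne^{-\sqrt i/4}+2^{1-i/2}\big)\Big].$$
Choosing first $n$ and then $i_0$ large makes this at most $\epsilon$.

*Consistency.* Fix $r'\in\mathcal R$. Up to episode $K$, the collection phase and Algorithm 1 contribute $O(\log K)$. If $\pi^*$ is optimal for $r'$, there is no other regret. Otherwise it suffices to prove
$$\mathbb P_{r'}(T>2^i)\le2^{-(1-b)i+o(i)},\tag{7}$$
since this implies $\mathbb E_{r'}\min(T,K)\le K^{b+o(1)}$.

Suppose first that $D$ is not $P_{\pi^*}$-almost surely constant. While $\pi^*$ is played, $\zeta_k^2-1$ has conditional mean at least $\mathrm{Var}_{P_{\pi^*}}(D)/\sigma^2>0$ and bounded conditional variance. Apply Chebyshev's inequality to the associated martingale, in the process that keeps playing $\pi^*$. It shows that (6) holds with probability $O(2^{-i})$, which proves (7).

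In the remaining case $r'\in\mathrm{Alt}(r)$. Let $\delta_j=(D_*-D(\tau_j))/\sigma$, so that $|\delta_j|\le4/\sigma$. On $\{T>2^i\}$, the certificate property and (5) give
$$\Lambda_{2^i}-\Lambda_n=\sum_{j<N}\Big(\frac{\delta_j^2}2M_{j,i}+\delta_jY_{j,i}\Big)\ge(1-b)h_i-C'i^{3/4},$$
where $C'$ depends only on $n$ and $\sigma$. Since $\mathbb E_re^{-\Lambda_n}=1$,
$$\mathbb P_{r'}(T>2^i)=\mathbb E_r\big[e^{-\Lambda_{2^i}}\mathbf 1\{T>2^i\}\big]\le e^{-(1-b)h_i+C'i^{3/4}}.$$
As $h_i=i\log2+O(1)$, this proves (7). □

*Proof of Theorem 4.3.* By Theorem 4.1, Algorithm 1 is $b$-consistent and has finite regret. Lemma B.1 therefore gives both the lower bound and $c_b(r)<\infty$. Lemma B.2 gives the upper bound. □

*Proof of Corollary 4.4.* With deterministic dynamics, a list is described by its counts $n_\pi$. The cost of a collection rule is an average of costs of feasible count vectors, and every feasible vector defines a rule. This proves the first formula.

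If $r$ is unstructured, raising $V(\pi)$ alone and letting $\eta\to0$ forces $n_\pi\Delta_\pi^2\ge2(1-b)\sigma^2$. These inequalities are also sufficient. Indeed, under any $r'\in\mathrm{Alt}(r)$ some $\pi$ beats $\pi^*$, and then $D_*-D(\tau_\pi)>\Delta_\pi$. □

*Proof of Proposition 4.5.* Let $r'$ raise $V(\pi)$ by $\Delta_\pi+\eta$, and let $N_\pi$ count the plays of $\pi$ in $K$ episodes. In expectation, at most $(1+W_K)\mathbb E_rN_\pi$ comparisons involve $\pi$. By (4),
$$\mathrm{KL}(\mathbb P_r,\mathbb P_{r'})\le\frac{(\Delta_\pi+\eta)^2}{2\sigma^2}(1+W_K)\,\mathbb E_rN_\pi .$$
The Bretagnolle–Huber inequality and $b$-consistency give
$$\tfrac12e^{-\mathrm{KL}(\mathbb P_r,\mathbb P_{r'})}\le\mathbb P_r(N_\pi>K/2)+\mathbb P_{r'}(N_\pi\le K/2)\le K^{b-1+o(1)}.$$
Solve for $\mathbb E_rN_\pi$, multiply by $\Delta_\pi$ and sum over $\pi$. Then let $K\to\infty$, followed by $\eta\to0$. □

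## C. Proofs for the Examples

### C.1. Proof of Theorem 5.1

Put $\theta=\Delta/\sigma$ and $\rho=e^{-\theta^2/2}$. Call a comparison *mixed* if it involves both policies. Orient the mixed comparisons as better minus worse, and divide them by $\sigma$. We may generate them in advance as the steps of a random walk $(S_n)$ with $N(\theta,1)$ increments, independent of $(J_k)$.

After $n$ mixed comparisons, the posterior mean of the gap is a positive multiple of $S_n$. Almost surely, HIP-RL therefore plays the wrong policy exactly when $S_n<0$. The initial buffer supplies between $1$ and $2m-1$ mixed comparisons.

Let $\nu$ be the last $n\ge0$ with $S_n\le0$. Let $A_n=\{S_1,\dots,S_n<0\}$ and $O_n=\#\{1\le i\le n:S_iS_n<0\}$. A subscript $0$ refers to the walk without drift.

We use the Sparre Andersen theorem (Feller, 1971, Chapter XII). It states that $\mathbb P_0(A_n)=q_n:=\binom{2n}n4^{-n}$, and that exactly $l$ of $S_1,\dots,S_n$ are positive with $\mathbb P_0$-probability $q_lq_{n-l}$. We have $q_n\le(n+1)^{-1/2}$, and $q_n\ge1/(2\sqrt n)$ for $n\ge1$.

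**Lemma C.1.** *For $n\ge1$, with $C$ universal and $c_\theta>0$:*

- *(a) $\mathbb P(\nu\ge n)\le\rho^n$ and $\mathbb E[\mathbf 1\{\nu\ge n\}/(O_n+1)]\le C\rho^n/\sqrt n$.*
- *(b) $\mathbb P(A_n)\ge c_\theta\rho^nn^{-3/2}$.*
- *(c) If $\theta=n^{-1/2}$, then $\mathbb P(A_n)\ge e^{-5/2}/(2\sqrt n)$.*

*Proof.* The likelihood ratio of $i$ steps against the driftless walk is $e^{\theta S_i}\rho^i$.

(a) At the first $i\ge n$ with $S_i\le0$, this ratio is at most $\rho^n$. Hence $\mathbb E[F\mathbf 1\{\nu\ge n\}]\le\rho^n\mathbb E_0F$ for every nonnegative function $F$ of the first $n$ steps. Take $F=1$ for the first claim. For the second, $O_n$ counts either the positive or the negative partial sums, so
$$\mathbb E_0\frac1{O_n+1}\le2\sum_{l=0}^n\frac{q_lq_{n-l}}{l+1}\le\frac C{\sqrt n}.$$

(b) If $S_n<0$, some cyclic shift of the increments has all its partial sums negative. Thus $\mathbb P(A_n)\ge\mathbb P(S_n<0)/n$, and the Gaussian tail gives $\mathbb P(S_n<0)\ge c_\theta\rho^n/\sqrt n$.

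(c) Stop the driftless walk at the first $i\ge1$ with $S_i\ge0$, or at $n$ if that is earlier. Optional stopping bounds $\mathbb E_0[-S_n\mathbf 1_{A_n}]$ by the mean overshoot. This is at most one, because $\mathbb E[\xi-x\mid\xi\ge x]\le1$ for $x\ge0$. Hence $\mathbb E_0[S_n\mid A_n]\ge-2\sqrt n$, and Jensen's inequality gives $\mathbb P(A_n)\ge q_n\rho^ne^{-2\theta\sqrt n}$. □

*Proof of Theorem 5.1.* For $j\ge2m$, let $\beta_j$ indicate that $J_j$ is one of the $m$ initial episodes of the policy not played in episode $j$. These are independent Bernoulli$(m/j)$ variables, and they are independent of the walk. With $M_k=\sum_{j=2m}^{k-1}\beta_j$,
$$\mathbb E\rho^{M_k}=\prod_{j=2m}^{k-1}(1-\alpha/j)=\Theta(k^{-\alpha}),\qquad\mathbb EM_k\le m\log k .$$

*Part 1.* At least $M_k$ mixed comparisons precede episode $k$. By Lemma C.1(a), that episode is wrong with probability $O(k^{-\alpha})$. This proves the upper bounds.

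On $A_{M_K+2m}$, every episode from $2m$ to $K-1$ is wrong. This follows by induction: while only the wrong policy is played, the new mixed comparisons are exactly those with $\beta_j=1$. Hence
$$\mathrm{Reg}_r(K)\ge\Delta(K-2m)\,\mathbb P(A_{M_K+2m}).\tag{8}$$
Tilting the law by $\rho^{M_K}$ lowers the mean of each $\beta_j$. Lemma C.1(b) and Jensen's inequality under the tilted law give
$$\mathbb P(A_{M_K+2m})\ge c_\theta\rho^{2m}\,\mathbb E[\rho^{M_K}]\,(m\log K+2m)^{-3/2}=K^{-\alpha+o(1)}.$$
Together with the initial regret $m\Delta$, this proves part 1.

*Part 2, lower bound.* Take $n=2m+\lceil2m\log K\rceil$ and $\Delta=\sigma/\sqrt n$, which is feasible for large $K$. By Markov's inequality, $M_K+2m\le n$ with probability at least $\frac12$. Then (8) and Lemma C.1(c) give regret $\Omega(K/n)$.

*Part 2, upper bound.* Let $\mathcal K_n$ be the set of episodes $k\ge2m$ preceded by exactly $n$ mixed comparisons. Almost surely it is nonempty for every $n\ge2m$, and the sign of $S_n$ determines the policy played in it. During $\mathcal K_n$, the number of stored trajectories of the other policy is therefore at least
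$$m+\max(O_n-2m,0)\ge(O_n+1)/3 .$$
Given the walk and the past, an episode $k\in\mathcal K_n$ is thus mixed with probability at least $(O_n+1)/(3k)$. At most one episode of $\mathcal K_n$ is mixed, so
$$\mathbb E\Big[\sum_{k\in\mathcal K_n}\frac1k\ \Big|\ (S_i)_{i\ge1}\Big]\le\frac3{O_n+1}.$$

Let $p_k$ be the probability that some episode at or after $k$ is wrong. If this happens and $k\in\mathcal K_n$, then $\nu\ge n$. By Lemma C.1(a),
$$\sum_{k\ge2m}\frac{p_k}k\le3C\sum_{n\ge1}\frac{\rho^n}{\sqrt n}\le\frac{C'}\theta .$$
Since $p_k$ is nonincreasing, $\Delta p_k\le C'\sigma/\log(k/2m)$ for $k\ge4m$. Summing over $k<K$ gives $O(K/\log K)$, uniformly in $\Delta$. □

### C.2. Proof of Theorem 5.2

Put $x=a-\mu$, so that $|x|\le\frac32$. The gap $\Delta(a)=1-e^{-x^2/2}$ satisfies
$$x^2/4\le\Delta(a)\le x^2/2,\qquad(\partial_\mu r_\mu(a))^2=x^2e^{-x^2}\le2\Delta(a).\tag{9}$$

*Lower bounds.* Draw $\mu$ from the density $30(\frac14-\mu^2)^2$, whose Fisher information is $40$. Let $B_k$ be the Bayes regret of the first $k$ episodes. The expected gap of the reference in episode $j$ is $B_j/j$. By (9), the expected Fisher information of the first $k$ episodes is at most
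$$\frac4{\sigma^2}\Big(B_k+\sum_{j=1}^k\frac{B_j}j\Big).$$

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error of any estimator from below by the reciprocal of the sum of these two informations. Applying it to the action played in episode $k$, and using (9), gives
$$B_{k+1}-B_k\ge\frac{c}{1+B_k+\sum_{j=1}^kB_j/j},\tag{10}$$
where $c>0$ depends only on $\sigma$.

Summing over $k<K$ yields $B_K\big(1+(2+\log K)B_K\big)\ge cK$. Hence $B_K=\Omega(\sqrt{K/\log K})$.

If a single learner had $B_k=o(\sqrt k)$, the denominator in (10) would be $o(\sqrt k)$. Summing (10) would then give $B_K/\sqrt K\to\infty$, a contradiction.

*Upper bound.* Let $n=\lceil\sqrt{K/\log K}\rceil$. Play $-1$ for $n$ episodes and then $1$ for $3n$ episodes. For $j\ge2n$, define
$$X_j=y_j\big(\mathbf 1\{J_j<n\}-\mathbf 1\{n\le J_j<2n\}\big),\qquad G(\mu)=r_\mu(1)-r_\mu(-1).$$
Whatever action is played in episode $j$, the conditional mean of $X_j$ is $(n/j)G(\mu)$, and its conditional second moment is at most $4n/j$. With $w_k=\sum_{j=2n}^{k-1}n/j$, the estimate
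$$\hat G_k=\frac1{w_k}\sum_{j=2n}^{k-1}X_j$$
therefore has mean squared error at most $4/w_k$.

On $[-\frac12,\frac12]$ we have $G'\ge2e^{-9/8}>\frac12$. In each episode $k\ge4n$, project $\hat G_k$ onto the range of $G$ and play its preimage. By (9), the expected gap is at most $8/w_k$. Thus, for every $\mu$,
$$\mathrm{Reg}_{r_\mu}(K)\le4n+\sum_{k=4n}^{K-1}\frac8{n\log(k/2n)}=O\Big(n+\frac K{n\log K}\Big)=O\Big(\sqrt{\frac K{\log K}}\Big),$$
where the sum is bounded by splitting it at $k=K^{3/4}$. □
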